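# Protrusion technique to measure attraction in depth-based two-sample tests via cone measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum and the product of the two Liu–Singh $Q$ statistics give one-sided two-sample tests. Their power theory assumes that the limits of these statistics leave the null value in a known direction, and move further as the populations separate. We ask what the sum actually measures. Draw one observation from each population and take the two central regions passing through them. Their *protrusion* is the fraction of the smaller region that lies outside the larger. For elliptical populations in dimension $d\ge2$, with arbitrary and possibly multimodal generators, we prove that $1-Q(F,G)-Q(G,F)$ is at least $(d-1)/d$ times the mean of the protrusion capped at $1/2$. The constant is optimal. The proof rests on a new inequality for the cone measures of two centrally symmetric convex bodies, so it also covers populations contoured by two different norms. We further prove an Anderson-type monotonicity theorem that needs neither unimodality nor symmetry. For any population with a density and finite covariance, a shift of Mahalanobis length $t$ in a random direction produces a mean signal of order at least $\min(1,t^2/d)$, and this order is optimal. With Mahalanobis depth, the product test is consistent against every change of location and scatter of an elliptical law with finite covariance. With spatial depth, the power of the sum test can tend to zero even for normal populations.

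## 1 Introduction

Raman spectroscopy turns a tissue sample into a vector of intensities. Using it to screen for cancer requires comparing groups of such vectors without assuming normality. Chen et al. (2024) treat this as the problem of testing
$$H_0:F=G\quad\text{vs}\quad H_1:F\ne G$$
from independent samples with empirical distributions $F_m$ and $G_n$ on $\mathbb R^d$.

Given a depth function $D$, the quality index of Liu and Singh (1993) is
$$Q(F,G)=P\{D(X;F)\le D(Y;F)\},\qquad X\sim F,\ Y\sim G\ \text{independent}.$$
The index is not symmetric, and recent tests use both of its orders (Shi et al., 2023; Chen et al., 2023; Gnettner et al., 2024). Put
$$\Delta_S(F,G)=1-Q(F,G)-Q(G,F),\qquad \Delta_P(F,G)=\tfrac14-Q(F,G)Q(G,F).$$
The DEEPEAST technique of Chen et al. (2024) rejects for large values of
$$S_{m,n}=\frac{mn}{m+n}\Delta_S(F_m,G_n)\quad\text{or}\quad P_{m,n}=\frac{mn}{m+n}\Delta_P(F_m,G_n).$$
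Borrowing their language, we call $\Delta_S$ and $\Delta_P$ the *attractions*. Their power theorem assumes that both attractions are increasing functions of a distance between parameters (their Assumption 5). This leads to our question: **what distance between the populations does the attraction control, and does it grow when they are pulled apart?**

The earlier answers known to us are partial. Liu and Singh (1993) show that $Q$ decreases under shifts and increases of scale for unimodal elliptical laws. The classical tool for such statements is the inequality of Anderson (1955), which requires symmetry and unimodality. Zuo and He (2006) compute $Q$ for bivariate normal laws. Gnettner et al. (2024, Theorem 2.6) show that the two sample indices sum to at most one for univariate halfspace depth, and observe empirically that this is typical.

We answer the question through the geometry of the central regions. When the contours are dilates of one convex body, an observation on a given contour follows the cone measure of that contour. The attraction is then an average of a simple functional of two convex bodies, which we bound sharply. Inequalities for the cone measure of a single symmetric body are well known (Böröczky et al., 2013). To our knowledge, the two-body inequality below is new.

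Section 2 defines protrusion, states the bounds and derives the power of the block permutation test. Section 3 examines normal alternatives under the three depths used by Chen et al. (2024). Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Protrusion technique

Throughout, $d\ge2$. We write $|\cdot|$ for volume and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Definitions and properties

Every convex body $K$ comes with an interior point $c$, called its centre. We call $K$ *symmetric* if $K-c=c-K$. Let $K_u$ be the dilate of $K$ about $c$ with volume $u$, and define $u_K(x)$ by $x\in\partial K_{u_K(x)}$. The *cone measure* of $K$ is the probability measure
$$\mu_K(A)=\frac1{d|K|}\int_{A\cap\partial K}(x-c)\cdot\mathbf n\;d\mathcal H^{d-1},$$
where $\mathbf n$ is the outer unit normal. Integration in polar coordinates gives
$$dx=\int_0^\infty\mu_{K_u}(dx)\,du. \tag{1}$$

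**Definition 1 (Contoured law and adapted depth).** A law $F$ is *$K$-contoured* if it has a density $p(u_K(x))$. The *generator* $p$ may be any probability density on $(0,\infty)$. A depth is *adapted* to $F$ if $D(\cdot;F)$ is a nonincreasing function of $u_K$ and $D(X;F)$ has no atoms.

These are the $v$-spherical laws of Fernández et al. (1995) with convex contours. By (1), $U=u_K(X)$ has density $p$, and given $U$ the point $X$ has law $\mu_{K_U}$. We call $K_U$ the central region through $X$.

**Example 1 (Elliptical laws).** If $K$ is an ellipsoid, the $K$-contoured laws are the elliptical laws with a density. Every depth with the four properties of Zuo and Serfling (2000) is adapted to them, provided $D(X;F)$ has no atoms. This includes halfspace depth, projection depth and, under finite second moments, Mahalanobis depth. Spatial depth is adapted when $K$ is a ball.

**Definition 2 (Protrusion and deficit).** For convex bodies $K$ and $L$, the protrusion $\tau$ and the deficit $\delta$ are
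$$\tau(K,L)=1-\frac{|K\cap L|}{\min(|K|,|L|)},\qquad \delta(K,L)=1-\mu_K(\operatorname{int}L)-\mu_L(\operatorname{int}K).$$

The protrusion vanishes exactly when one body contains the other.

In Proposition 1 and Theorem 2, $F$ is $K$-contoured, $G$ is $L$-contoured and the depth is adapted to both. We write $U=u_K(X)$ and $V=u_L(Y)$.

**Proposition 1.** *We have $\Delta_S(F,G)=E\,\delta(K_U,L_V)$. The function $\Psi(u,v)=|K_u\cap L_v|$ is Lipschitz, and for almost every $(u,v)$,*
$$\delta(K_u,L_v)=1-(\partial_u+\partial_v)\Psi=\tfrac12(\partial_u+\partial_v)\,|K_u\triangle L_v|. \tag{2}$$

So $\Delta_S$ is half the mean rate at which the two central regions come apart when both gain the same volume.

### 2.2 Size and growth of the attraction

**Theorem 1.** *For any two symmetric convex bodies $K,L\subset\mathbb R^d$, with arbitrary centres,*
$$\delta(K,L)\ \ge\ \frac{d-1}{d}\,\min\Big\{\tau(K,L),\frac12\Big\}.$$

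In particular, $\mu_K(\operatorname{int}L)+\mu_L(\operatorname{int}K)\le1$. By (2), shrinking two symmetric convex bodies about their own centres, by equal volumes, never increases the volume of their symmetric difference.

**Theorem 2.** *Let $K$ and $L$ be symmetric. Then, whatever the two generators,*
$$\Delta_S(F,G)\ \ge\ \frac{d-1}{d}\,E\min\Big\{\tau(K_U,L_V),\frac12\Big\}. \tag{3}$$
*Moreover, the following hold.*

- *(a) $\Delta_S=0$ if and only if $K_U$ and $L_V$ are almost surely nested. Always $\Delta_P\ge0$, with equality if and only if $\Delta_S=0$ and $P(U<V)=1/2$.*
- *(b) Suppose the supports of $U$ and $V$ share a positive point. Then $\Delta_S=0$ if and only if $K$ and $L$ are dilates of each other about a common centre.*
- *(c) If an affine map carries $K$ to $L$ and $F$ to $G\ne F$, then $\Delta_P>0$.*

**Remark 1.** The constant $(d-1)/d$ is optimal in both theorems, already for spherical laws. If one body is not symmetric, $\delta$ and $\Delta_S$ can be negative, even when its centre is its centroid. For two Student laws with $\nu$ degrees of freedom, (3) can be reversed up to a constant:
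$$\tfrac14\,E\,\tau(K_U,L_V)\le\Delta_S\le2(1+\nu/d)\,E\,\tau(K_U,L_V).$$
These claims are proved in Appendix H.

**Remark 2.** For nonincreasing generators the sign of $\Delta_S$ is elementary. The set $L_u$ then has the largest $G$-probability among sets of volume $u$, so $Q(F,G)\le P(V\le U)$, and likewise $Q(G,F)\le P(U\le V)$. These two inequalities fail for general generators. For example, let $F$ and $G$ be concentrated near concentric spheres of radii $1$ and $2$. Then $Q(F,G)=P(V\le U)=0$, but $Q(F,G)$ becomes positive when $G$ is shifted by $2$.

This example shows that a single index need not decrease under a shift. The sum of the two indices does.

**Theorem 3.** *Let $K$ be any convex body, not necessarily symmetric, and let $F$ and $G$ be $K$-contoured with arbitrary generators. Let $G_z$ be the translate of $G$ by $ze$, where $e$ is a unit vector, and use a depth adapted to all these laws. Then $z\mapsto\Delta_S(F,G_z)$ vanishes at $0$ and is nondecreasing on $[0,\infty)$.*

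Together, Theorems 2 and 3 give a statement that makes no assumption on the shape of the population.

**Theorem 4.** *Let $F$ be any law with a density and a finite covariance matrix $\Sigma$, and use Mahalanobis depth. Let $F_b$ be its translate by $b$, and let $\xi$ be uniform on the unit sphere. Then*
$$\bar\Delta(t)=E_\xi\,\Delta_S(F,F_{t\Sigma^{1/2}\xi})$$
*is nondecreasing in $t\ge0$, and*
$$\bar\Delta(t)\ge c_0\min(1,t^2/d)$$
*for an absolute constant $c_0>0$. In every dimension, some spherical law satisfies $\bar\Delta(t)\le\min(1,t^2/d)$ for all $t$. If $F$ is elliptical, the attraction equals $\bar\Delta(t)$ in every direction.*

### 2.3 Power of the block permutation test

The algorithm of Chen et al. (2024) cuts both samples into blocks of size $s$ and randomly permutes the blocks $\mathcal C$ times. It rejects when fewer than $\alpha\mathcal C$ of the permuted statistics exceed the observed one. Let $0<\alpha<1$, $m/(m+n)\to\lambda\in(0,1)$ and $(m+n)/s\to\infty$.

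**Assumption 1.** For each $\gamma\in\{0,\lambda,1\}$, with $H=\gamma F+(1-\gamma)G$:

- (i) $D(Z;H)$ has no atoms when $Z\sim H$.
- (ii) $\sup_x|D(x;\hat H)-D(x;H)|\to0$ in probability. Here $\hat H$ is the empirical law of $k_1$ draws from $F$ and $k_2$ draws from $G$, with $k_1+k_2\to\infty$ and $k_1/(k_1+k_2)\to\gamma$.

**Remark 3.** Assumption 1 holds for Mahalanobis depth when $F$ and $G$ have densities and finite second moments. It holds for spatial depth when both are nondegenerate normal laws. See Appendix F.

**Theorem 5.** *Under Assumption 1, for any $\mathcal C\ge1$, the power of the sum test tends to $1$ if $\Delta_S>0$ and to $0$ if $\Delta_S<0$. The same holds for the product test with $\Delta_P$.*

For elliptical laws and an adapted depth satisfying Assumption 1, Theorem 2 now replaces Assumption 5 of Chen et al. (2024). The product test is consistent against every change of location and scatter. If both densities are everywhere positive, the sum test is consistent against every change of centre or shape, even when the generators differ.

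## 3 Case studies: two-sample test

For bivariate normal laws with mean difference $b$ and an adapted depth, the formula of Zuo and He (2006, Section 5) can be written as
$$Q(F,G)=\Big\{\frac{\det\Sigma_F}{\det(\Sigma_F+\Sigma_G)}\Big\}^{1/2}\exp\Big\{-\tfrac12b^\top(\Sigma_F+\Sigma_G)^{-1}b\Big\}.$$
In this case, $\Delta_S\ge0$ reduces to Minkowski's determinant inequality. Table 1 evaluates the three alternatives simulated by Chen et al. (2024), followed by a pure dilation. The matrix $\tilde I$ has zeros on the diagonal and ones off it.

**Table 1.** Population values for $F=N(0,I)$ under Mahalanobis or projection depth.

| $G$ | $Q(F,G)$ | $Q(G,F)$ | $\Delta_S$ | $\Delta_P$ |
|---|---|---|---|---|
| $N(0,I+0.5\tilde I)$ | 0.516 | 0.447 | 0.036 | 0.019 |
| $N((0.3,0.3)^\top,I)$ | 0.478 | 0.478 | 0.044 | 0.022 |
| $N((0.2,0.2)^\top,I+0.4\tilde I)$ | 0.502 | 0.460 | 0.038 | 0.019 |
| $N(0,2I)$ | 0.333 | 0.667 | 0 | 0.028 |

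The first row is called a scale change in that paper. It alters the shape of the contours, which is why the sum detects it. In the last row the contours are nested, and only the product is attracted.

Their remaining depth, spatial depth, is not affine invariant, and this can reverse the sign of the attraction.

**Proposition 2.** *For spatial depth and every $d\ge2$, there are two centred normal laws with $\Delta_S<0$. Against this alternative, the power of the sum test tends to zero.*

## 4 Conclusions and Limitations

For populations with symmetric convex contours of fixed shape, the sum of the two $Q$ indices controls how far their central regions are from being nested, with an optimal constant. When the two populations share a contour shape, the attraction is monotone under shifts. Neither conclusion needs unimodality.

Several limitations remain. We do not know whether the cap $1/2$ in Theorem 1 can be removed. Outside the contoured model, our lower bound holds only on average over the direction of a shift. When an attraction is zero, the power depends on second-order terms that we do not study. Finally, the results concern population values and limiting power, and we report no simulations.

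# Appendix

## A Proof of Proposition 1 and Lemmas

**Proof of Proposition 1.** Since $D(X;F)$ has no atoms and is independent of $Y$, the tie $D(X;F)=D(Y;F)$ has probability zero. Hence
$$Q(F,G)=P(Y\in\operatorname{int}K_U)=E\,\mu_{L_V}(\operatorname{int}K_U),$$
and similarly for $Q(G,F)$. By (1), $\Psi(u,v)=\int_0^u\mu_{K_w}(\operatorname{int}L_v)\,dw$. So $\Psi$ is 1-Lipschitz in $u$, with $\partial_u\Psi=\mu_{K_u}(\operatorname{int}L_v)$ almost everywhere, and the same argument applies to $v$. Finally, $|K_u\triangle L_v|=u+v-2\Psi$. ∎

In both lemmas, $K$ and $L$ are symmetric with centres $0$ and $b\ne0$. We use Brunn's theorem: the volume of the parallel hyperplane sections of a convex body, raised to the power $1/(d-1)$, is concave on its support (Schneider, 2014).

**Lemma 1.** *Let $a_b$ be the $(d-1)$-volume of the projection of $K\cap L$ onto $b^\perp$. Then $2\|b\|\,a_b\le|K\triangle L|$.*

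*Proof.* Use coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $b=(0,t)$ with $t>0$. Put $L'=L-b$ and
$$Z=\{(y,z_1-z_2):(y,z_1)\in K,\ (y,z_2)\in L'\}.$$
This convex body is symmetric about the origin. Its section at height $z$ is the projection of $K\cap(L'+(0,z))$. Call the volume of this section $a(z)$, so that $a(t)=a_b$. By Brunn's theorem and symmetry, $a$ is even and nonincreasing in $|z|$. Therefore
$$2t\,a(t)\le\int_{-t}^ta(z)\,dz=\int_Z\operatorname{sign}(t-z)\,dy\,dz. \tag{4}$$

Fix $y$ such that the fibres $I$ of $K$ and $J$ of $L$ are nonempty. Let $\eta$ be the distance between their midpoints and $\Lambda$ the sum of their lengths. The fibre of $Z$ is $I-J+t$, an interval of length $\Lambda$ whose midpoint is at distance $\eta$ from $t$. It contributes at most $\min(2\eta,\Lambda)$ to the last integral in (4).

If $I$ and $J$ are disjoint, $I\triangle J$ has length $\Lambda$. Otherwise its length is the sum of the distances between corresponding endpoints, which is at least $2\eta$. In both cases the length is at least $\min(2\eta,\Lambda)$. Integrating over $y$ completes the proof. ∎

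**Lemma 2.** *If $\beta=\min\{r\ge0:b\in rK\}\le1$, then $\beta|K|\le|K\triangle L|$.*

*Proof.* Reflection in $b$ fixes $L$ and maps $K$ to $K+2b$. By the triangle inequality,
$$2|K\setminus(K+2b)|=|K\triangle(K+2b)|\le2|K\triangle L|.$$
The longest chord of $K$ parallel to $b$ passes through the origin and has length $2\|b\|/\beta$. A chord of length $\ell$ in this direction therefore has a part of length $\min(\ell,2\|b\|)\ge\beta\ell$ outside $K+2b$. Integrating over chords gives $|K\setminus(K+2b)|\ge\beta|K|$. ∎

## B Proof of Theorem 1

**Step 1: Reductions.** The dilates $L_v$ have disjoint boundaries, so $\mathcal H^{d-1}(\partial K\cap\partial L_v)=0$ for all but countably many $v$. In the variable $v$, the protrusion is continuous. The two cone measures in $\delta(K,L_v)$ are lower semicontinuous by Fatou's lemma. We may therefore assume that $\mathcal H^{d-1}(\partial K\cap\partial L)=0$.

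We may also assume that $|L|\le|K|$ and that the centres of $K$ and $L$ are $0$ and $b$. If the interiors are disjoint, then $\delta=1$. So let $M=K\cap L$ be a convex body.

**Step 2: An identity.** Up to a null set, $\partial M$ is the disjoint union of $A=\partial K\cap\operatorname{int}L$ and $B=\partial L\cap\operatorname{int}K$. Put
$$a=\mu_K(A),\qquad a'=\mu_L(B),\qquad W=\int_Ab\cdot\mathbf n=-\int_Bb\cdot\mathbf n,$$
where the last equality holds because $\int_{\partial M}\mathbf n=0$. The divergence theorem gives
$$d|M|=\int_Ax\cdot\mathbf n+\int_B(x-b)\cdot\mathbf n+\int_Bb\cdot\mathbf n=d|K|a+d|L|a'-W.$$
Since $\delta=1-a-a'$, this rearranges to
$$d|L|\,\delta=d\,|L\setminus K|+da\,(|K|-|L|)-W. \tag{5}$$

**Step 3: Two bounds on $W$.** Both bounds are trivial if $b=0$. Otherwise, Cauchy's projection formula and Lemma 1 give
$$W\le\int_{\partial M}(b\cdot\mathbf n)^+=\|b\|\,a_b\le\tfrac12|K\triangle L|. \tag{6}$$
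Since $b/\beta\in K$, we have $b\cdot\mathbf n\le\beta\,x\cdot\mathbf n$ on $\partial K$. If $b\in K$, Lemma 2 then gives
$$W\le\beta\,d|K|\,a\le da\,|K\triangle L|. \tag{7}$$

**Step 4: Conclusion.** Let $\theta=\min(da,1/2)$. Suppose first that $da\ge1/2$ or $b\in K$. By (6) and (7),
$$W\le\theta|K\triangle L|=\theta(|K|-|L|)+2\theta|L\setminus K|.$$
Substituting in (5) yields
$$d|L|\delta\ge(d-2\theta)|L\setminus K|\ge(d-1)|L|\,\tau.$$

In the remaining case, $a<1/(2d)$ and $b\notin K$. By convexity, $K$ contains no pair $b+x$, $b-x$. The measure $\mu_L$ is invariant under reflection in $b$, so $a'\le1/2$. Thus $\delta>(d-1)/(2d)$. ∎

## C Proof of Theorem 2

Inequality (3) follows from Proposition 1 and Theorem 1.

**(a)** If $\Delta_S=0$, then (3) shows that the regions are almost surely nested. Conversely, suppose they are. The nonnegative Lipschitz function
$$N(u,v)=\min(u,v)-\Psi(u,v)=\min(u,v)\,\tau(K_u,L_v)$$
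then vanishes at $(U,V)$. Its gradient vanishes almost everywhere on its zero set. By (2), $\delta=(\partial_u+\partial_v)N$ almost everywhere, so $\Delta_S=0$.

For nested regions, $Q(F,G)\le P(V<U)$ and $Q(G,F)\le P(U<V)$. Indeed, $Y\in\partial L_V$ cannot lie in $\operatorname{int}K_U$ when $K_U\subset L_V$. Both are equalities because $\Delta_S=0$. The claim about $\Delta_P$ now follows from $0\le\Delta_S\le1$ and
$$4\Delta_P=\Delta_S(2-\Delta_S)+\{Q(F,G)-Q(G,F)\}^2.$$

**(b)** If $\Delta_S=0$, the continuous function $N$ vanishes on the product of the two supports. At a common point $u>0$, this gives $K_u=L_u$. A symmetric body has only one centre of symmetry, so the centres agree. The converse follows from (a).

**(c)** Here $V$ is distributed as $\kappa U'$, where $\kappa>0$ is a constant and $U'$ is an independent copy of $U$. The variable $\log(U/U')$ is symmetric, has no atoms, and falls in every neighbourhood of $0$ with positive probability. So $P(U<V)=1/2$ forces $\kappa=1$. If $\Delta_P=0$, then (a) shows that the generators coincide, and (b) shows that $K_u=L_u$ for all $u$. Hence $F=G$. ∎

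## D Proof of Theorem 3

Take $|K|=1$ with centre $0$, and put $\Psi_z(u,v)=|K_u\cap(K_v+ze)|$. Since $\Psi_0=\min(u,v)$, Proposition 1 gives $\Delta_S(F,G_0)=0$. By the same proposition, it suffices to show for $0\le z_1<z_2$ that $\Psi_{z_1}-\Psi_{z_2}$ does not decrease when $(u,v)$ is replaced by $(u+h,v+h)$ with $h>0$.

We may assume $u\le v$. Otherwise, exchange the bodies and replace $e$ by $-e$. Let $s,t,s',t'$ be the $d$th roots of $u,v,u+h,v+h$. By concavity of the root,
$$s\le t,\qquad s'\le t',\qquad s'-s\ge t'-t>0. \tag{8}$$

Fix $y$ in the projection of $sK$ onto $e^\perp$. For $w\ge s$, let $[\ell_w,r_w]$ be the fibre of $wK$ over $y$. These intervals increase with $w$. The function $w\mapsto\ell_w$ is convex, because $\{(x,w):x\in wK\}$ is convex.

For $z\ge0$, the overlap of $[\ell_s,r_s]$ and $[\ell_t+z,r_t+z]$ has length $(r_s-\max(\ell_s,\ell_t+z))^+$. As a function of $z$, this has slope $-1$ on
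$$J_{s,t}(y)=[\ell_s-\ell_t,\ r_s-\ell_t]$$
and is locally constant elsewhere. Therefore
$$(\Psi_{z_1}-\Psi_{z_2})(u,v)=\int\operatorname{length}\big([z_1,z_2]\cap J_{s,t}(y)\big)\,dy,$$
where the integral is over the projection of $sK$.

Clearly $r_{s'}-\ell_{t'}\ge r_s-\ell_t$. Since $\ell_w$ is convex and nonincreasing, (8) gives
$$\ell_s-\ell_{s'}\ge\ell_s-\ell_{s+t'-t}\ge\ell_t-\ell_{t'}.$$
Thus $J_{s',t'}(y)\supset J_{s,t}(y)$. The domain of integration also grows, which proves the claim. ∎

## E Proof of Theorem 4

**Step 1: Symmetrization.** By affine invariance, assume that $F$ has mean $0$ and covariance $I$. For independent $X,X'\sim F$,
$$\Delta_S(F,F_b)=1-P(\|X'+b\|\le\|X\|)-P(\|X-b\|\le\|X'\|).$$
Averaging over the direction of $b$ has the same effect as applying independent uniform orthogonal transformations to $X$ and $X'$. This turns $F$ into a spherical law with a density and covariance $I$. So we may assume that $F$ is spherical and $b=te_1$. Monotonicity then follows from Theorem 3.

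**Step 2: Protrusion of balls.** Consider two balls with radii $s\le r\le2\sqrt d$ and centres at distance $t$. Their protrusion is $\tau=P(\|Z+b\|>r)$, where $Z=\rho\zeta$ is uniform in the ball of radius $s$ about $0$. Here $\zeta$ is uniform on the sphere and independent of $\rho$, and $P(\rho\le x)=(x/s)^d$ for $0\le x\le s$.

We have $E\zeta_1^2=1/d$ and $E\zeta_1^4\le3/d^2$. By the Paley–Zygmund inequality, the event $\zeta_1\ge1/(2\sqrt d)$ has probability at least $3/32$. On this event, with $\varepsilon=t/(4\sqrt d)$,
$$\|Z+b\|\ge\rho+2\varepsilon\qquad\text{and}\qquad\|Z+b\|^2\ge\rho^2+t^2.$$
The event $\rho>s-\varepsilon$ has probability at least $1-e^{-t/8}$. The event $\rho^2>s^2-t^2/2$ has probability at least $1-e^{-t^2/16}$. Hence
$$\tau\ge\tfrac3{32}(1-e^{-t/8})\ \text{ if }r-s\le\varepsilon,\qquad \tau\ge\tfrac3{32}(1-e^{-t^2/16})\ \text{ if }r^2-s^2\le t^2/2.$$

**Step 3: Closeness of the radii.** By Markov's inequality, $P(\|X\|\le2\sqrt d)\ge3/4$. Split $[0,2\sqrt d]$ into $k$ cells. By the Cauchy–Schwarz inequality, $\|X\|$ and $\|X'\|$ fall in the same cell with probability at least $9/(16k)$.

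The first condition in Step 2 is ensured within each cell by $k=\lceil8d/t\rceil$ cells, and the second by $k=\lceil8d/t^2\rceil$ cells. Since $(d-1)/d\ge1/2$, inequality (3) gives
$$\bar\Delta(t)\ge\frac{27}{1024}\max\Big\{\frac{1-e^{-t/8}}{\lceil8d/t\rceil},\ \frac{1-e^{-t^2/16}}{\lceil8d/t^2\rceil}\Big\}.$$
The first term gives the stated bound for $t\le1$, and the second gives it for $t\ge1$.

**Step 4: Optimality.** Let $F$ be spherical with $\|X\|^2$ uniform on $[0,2d]$. Its covariance is $I$. Both indices equal
$$E\Big(1-\frac{\|X+b\|^2}{2d}\Big)^+\ge\frac12-\frac{t^2}{2d},$$
so $\bar\Delta(t)\le t^2/d$. The bound $\bar\Delta\le1$ is trivial. ∎

## F Proof of Theorem 5 and Verification of Assumption 1

Let $\hat H$ and $\hat H'$ be independent empirical laws as in Assumption 1, with limits $H$ and $H'$. With probability tending to one, $Q(\hat H,\hat H')$ lies between the two averages of
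$$I\{D(Z_i;H)\le D(Z'_j;H)\pm\varepsilon\}$$
over all pairs of sample points. These averages have variance tending to zero. Letting $\varepsilon\to0$ and using the absence of atoms gives $Q(\hat H,\hat H')\to Q(H,H')$ in probability. In particular, $\Delta_S(F_m,G_n)\to\Delta_S(F,G)$.

Now condition on a block permutation. The two permuted samples are independent and of the type just considered. The number of blocks from $F$ in each is hypergeometric, and the corresponding fraction tends to $\lambda$ in probability. So both permuted indices tend to $1/2$, and the permuted value of $\Delta_S$ tends to $0$. As Chung and Romano (2013) explain, permuted samples behave like samples from the mixture.

The expected $p$-value is the probability that one permuted statistic exceeds the observed one. It tends to $0$ if $\Delta_S>0$ and to $1$ if $\Delta_S<0$. Markov's inequality completes the proof, and the same argument applies to $\Delta_P$. ∎

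For Mahalanobis depth, the sample mean and covariance converge. The depth depends on them continuously in the supremum norm, and its level sets are Lebesgue null. This verifies Assumption 1.

For spatial depth, $D(x;H)=1-\|\sigma_H(x)\|$, where $\sigma_H(x)=E\{(x-Z)/\|x-Z\|\}$. The coordinates of the integrand form bounded VC-subgraph classes, which gives (ii). For normal mixtures, $\|\sigma_H\|^2$ is real analytic and nonconstant, which gives (i).

## G Proof of Proposition 2

For a nondegenerate centred normal law $H$, the map $\sigma_H$ is smooth and is the gradient of a strictly convex function. It vanishes only at $0$, and its norm tends to $1$ at infinity.

**Step 1: The two laws.** Let $G=N(0,\operatorname{diag}(2,1,\dots,1))$, with density $g$. The derivative of $\sigma_G$ at $0$ is the positive definite diagonal matrix
$$B=E\{\|Y\|^{-1}(I-YY^\top/\|Y\|^2)\}.$$
Swapping the first two coordinates increases $g(y)$ exactly when $y_2^2>y_1^2$. Hence $B_{11}-B_{22}=E\{(Y_2^2-Y_1^2)/\|Y\|^3\}<0$.

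Let $\Gamma=B^{-2}=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, so that $\gamma_1>\gamma_2$. Let $X\sim F=N(0,\Gamma)$, and let $F^\varepsilon$ be the law of $\varepsilon X$. Define
$$C_x=\{z:\|\sigma_F(z)\|\le\|\sigma_F(x)\|\},\qquad T_x=\{z:\|Bz\|\le\|Bx\|\}.$$

**Step 2: The limit as $\varepsilon\to0$.** By monotone convergence,
$$\varepsilon^{-d}Q(F^\varepsilon,G)=E\int_{C_X}g(\varepsilon z)\,dz\to g(0)\,E|C_X|.$$
There are positive constants with $c_1\min(\|y\|,1)\le\|\sigma_G(y)\|\le c_2\|y\|$. It follows that
$$\varepsilon^{-d}\,G\{y:\|\sigma_G(y)\|<\|\sigma_G(\varepsilon x)\|\}$$
is at most a constant times $\|x\|^d$, and that it tends to $g(0)|T_x|$. By dominated convergence, $\varepsilon^{-d}\{1-Q(G,F^\varepsilon)\}\to g(0)E|T_X|<\infty$. Therefore
$$\varepsilon^{-d}\Delta_S(F^\varepsilon,G)\to g(0)\,(E|T_X|-E|C_X|).$$

**Step 3: The limit is negative.** Let $C(q)$ and $T(q)$ be the members of the two families with $F$-probability $q$. Both $F(C_X)$ and $F(T_X)$ are uniform on $(0,1)$. So the difference above equals $\int_0^1(|T(q)|-|C(q)|)\,dq$.

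The ellipsoid $T(q)$ is a superlevel set of the density of $F$. Hence $|T(q)|\le|C(q)|$, with equality only if the two sets agree up to a null set. In that case, continuity makes $D(\cdot;F)$ constant on $\partial T(q)$. We show that this fails for all $q$ near $1$.

By symmetry, for $\rho>0$,
$$D(\rho e_i;F)=E\Big\{1-\frac{\rho-X_i}{\|\rho e_i-X\|}\Big\}.$$
Multiplied by $\rho^2$, the integrand is bounded by a constant times $\|X\|^2$ and tends to $\frac12\sum_{j\ne i}X_j^2$. Consequently,
$$r^2D(r\sqrt{\gamma_i}\,e_i;F)\to\frac{\operatorname{tr}\Gamma-\gamma_i}{2\gamma_i}\qquad(r\to\infty).$$
The limits for $i=1$ and $i=2$ differ, although both points lie on the ellipsoid $\|Bz\|=r$. Thus $\Delta_S(F^\varepsilon,G)<0$ for small $\varepsilon$. The statement about power follows from Theorem 5. ∎

## H Proof of Remark 1

**Optimality.** Let $K$ be the unit ball and $L=K+te_1$, and let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$. With $\zeta$ uniform on the sphere, as $t\to0$,
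$$\delta(K,L)=P(|\zeta_1|\le t/2)\sim\frac{(d-1)\kappa_{d-1}}{d\kappa_d}\,t,\qquad \tau(K,L)\sim\frac{\kappa_{d-1}}{\kappa_d}\,t.$$
The ratio tends to $(d-1)/d$. For fixed $t>0$, both $\delta(K_u,L_v)$ and $\tau(K_u,L_v)$ are continuous at $u=v=\kappa_d$. Generators concentrated near $\kappa_d$ therefore give optimality in (3).

**Symmetry.** Let $K$ be the cone of height $1$ over the unit ball $B^{d-1}\times\{0\}$, centred at its centroid. Its base has cone measure $1/(d+1)$. Let $L=(1-\varepsilon)B^{d-1}\times[-\varepsilon^3,\varepsilon^2]$. Each end of this cylinder has cone measure $1/(2d)$. As $\varepsilon\to0$,
$$\mu_K(\operatorname{int}L)\to\frac1{d+1},\qquad \mu_L(\operatorname{int}K)\to1-\frac1{2d}.$$
These limits sum to more than $1$. By lower semicontinuity, generators concentrated near $|K|$ and $|L|$ give $\Delta_S<0$.

**Student laws.** The lower bound follows from (3). For the upper bound, a Student generator $p$ is bounded and satisfies $0\le-up'(u)\le(1+\nu/d)\,p(u)$. For fixed $v$, the function $N$ of Appendix C is at most $u$ and vanishes for large $u$. Integration by parts gives
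$$\int\partial_uN\,p\,du=-\int Np'\,du\le(1+\nu/d)\int\tau(K_u,L_v)\,p(u)\,du.$$
Average over $v$, add the corresponding bound for $\partial_vN$, and use $\Delta_S=E\{(\partial_u+\partial_v)N(U,V)\}$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Böröczky, K. J., Lutwak, E., Yang, D. and Zhang, G. (2013). The logarithmic Minkowski problem. *J. Amer. Math. Soc.* 26, 831–852.

Chen, Y., Gao, M., Lin, W., Jirasek, A., Milligan, K. and Shi, X. (2024). DEEPEAST technique to enhance power in two-sample tests via the same-attraction function. arXiv:2408.11003.

Chen, Y., Lin, W. and Shi, X. (2023). Multivariate two-sample test statistics based on data depth. arXiv:2306.04818.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.

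Fernández, C., Osiewalski, J. and Steel, M. F. J. (1995). Modeling and inference with $v$-spherical distributions. *J. Amer. Statist. Assoc.* 90, 1331–1340.

Gnettner, F., Kirch, C. and Nieto-Reyes, A. (2024). Symmetrisation of a class of two-sample tests by mutually considering depth ranks including functional spaces. *Electron. J. Stat.* 18, 3021–3106.

Liu, R. Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. *J. Amer. Statist. Assoc.* 88, 252–260.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Shi, X., Zhang, Y. and Fu, Y. (2023). Two-sample tests based on data depth. *Entropy* 25, 238.

Zuo, Y. and He, X. (2006). On the limiting distributions of multivariate depth-based rank sum statistics and related tests. *Ann. Statist.* 34, 2879–2896.

Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* 28, 461–482.
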